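\documentclass[11pt]{amsart}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Convergence for Switching with Delayed Activation]{A Pathwise Proof of Convergence of Discrete Dynamic Programming for Switching with Delayed Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the On/Off control problem with a warm-up delay that Bayer,
Tempone and Wilkosz introduced for air-conditioning systems. We give a short
proof of their theorem that the cost of the idealized dynamic programming
policy converges to the continuous-time value. The proof consists of a
telescoping sum and a deterministic inequality for a single control path. For
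nonnegative running costs and a positive switching penalty, it also bounds
the relative error by an explicit constant times the mesh size. No regularity
of the service region beyond measurability is needed. An example shows that
the first order cannot be improved in general.
\end{abstract}

\maketitle

\section{Introduction}

A large air-conditioning plant consumes energy from the moment it is started,
but provides service only after a warm-up time $\tau$. Bayer, Tempone and
Wilkosz \cite{btw} model its operation as a stochastic switching problem
driven by an uncontrolled diffusion. Three costs are charged:
\begin{itemize}
\item a rate $C_1\geq0$ while the plant is On,
\item a rate $C_2\geq0$ while service is needed and the plant is Off or
warming up,
\item a penalty $c>0$ for each switch.
\end{itemize}
A clock records how long the plant has been running, and every shutdown
resets it. Their main result \cite[Theorem~3]{btw} says that the policy
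computed by exact dynamic programming on a time grid becomes optimal in
continuous time as the mesh tends to zero.

The proof in \cite{btw}, which is the only one known to us, has two parts.
The first establishes optimality on the grid. It embeds the problem in the
Borel model of Bertsekas and Shreve \cite{bs}, invokes their theorem on
randomized Markov policies, and reduces general controls to such policies by
disintegration and an induction on marginal laws. The second part projects an
almost optimal control onto finer and finer grids. Once the grid separates
the switches of a path, one passes to the limit in the switching times, then
in the clocks, and then in the discontinuous running cost, using an
occupation-time condition and dominated convergence.

We keep the comparison with a projected control and shorten both parts. The
obstacle to a direct estimate is the clock. If the grid misses a brief
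shutdown, the original control must warm up again while its projection keeps
running, so the two running costs can differ for a time of order $\tau$.
However, this discrepancy favours the projection, and only an upper bound is
required. On a grid of mesh $\delta$, a late shutdown loses at most
$C_1\delta$ and a late start loses at most $C_2\delta$. Either loss is a small
multiple of the penalty $c$ that the original control has already paid for
that switch. This is true for every path and every grid.

The argument draws on several lines of earlier work. Time discretization and
regression for optimal switching were studied by Carmona and Ludkovski
\cite{cl}, and Perninge \cite{perninge} uses a clock variable for switching
with execution delays. Closest to our estimate is the work of Gassiat,
Kharroubi and Pham \cite[Section~3]{gkp}; see also \cite{cr}. They round
switching times up to the grid, note that a control with $N$ switches is
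thereby changed for a time at most $N\delta$, and control $N$ through the
switching costs. We borrow these ideas. Their model has Lipschitz rewards, a
controlled state and no warm-up clock, and their error bound for constant
switching costs is of order $\delta^{1/2}$. The telescoping sum is the
classical verification argument of dynamic programming
\cite[Chapter~3]{hl}, known in reinforcement learning as the performance
difference identity \cite{kl}. What we add is the one-sided treatment of the
clock.

This has three consequences. First, the convergence theorem is proved without
randomized policies, disintegration, or limits of controls and clocks. Apart
from elementary probability, we use only the measurable solution map of the
state equation, which also serves to define the recursion. Second, the
relative error is at most $\max(C_1,C_2)\,\delta/c$. Third, the hypotheses of
\cite{btw} on the service region (openness, a Lipschitz boundary, and zero
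occupation time of that boundary) can be dropped. As in \cite{btw}, the result
concerns the idealized recursion, with no regression error.

Section~\ref{sec:model} recalls the control problem, and
Section~\ref{sec:dp} defines and verifies the recursion.
Section~\ref{sec:conv} proves the convergence theorem, and
Section~\ref{sec:ex} shows that its order is sharp. The signs of $C_1$ and
$C_2$ are implicit in \cite{btw}. Appendix~\ref{app:signs} shows that
convergence, without the error bound, holds for arbitrary signs.

\section{The Delayed Control Problem in Weak Form}\label{sec:model}

Fix $T,\tau>0$ and an initial state $(x_0,z_0)\in\R^d\times[0,\infty)$. Let
$b:[0,T]\times\R^d\to\R^d$ and $\sigma:[0,T]\times\R^d\to\R^{d\times r}$ be
Borel functions that are Lipschitz and of linear growth in $x$, uniformly in
$t$. An \emph{admissible system} $\Xi=(W,X,\alpha,\zeta)$ consists of adapted
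processes on some probability space with filtration $(\mathcal G_s)$, subject
to the following conditions.
\begin{enumerate}
\item $W$ is an $r$-dimensional $(\mathcal G_s)$-Brownian motion.
\item $dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s$ and $X_0=x_0$.
\item The paths $\alpha:[0,T]\to\{0,1\}$ are left continuous with right
limits, and $\alpha_0=\one_{\{z_0>0\}}$.
\item The clock is $\zeta_s=\alpha_s(s-\rho_s)$, where
\[
\rho_s=\sup\bigl(\{-z_0\}\cup\{u\in[0,s]:\alpha_u=0\}\bigr).
\]
\end{enumerate}
In \cite{btw} the filtration is the one generated by $\Xi$. This gives the
same systems, because $W$ remains a Brownian motion for that smaller
filtration.

A \emph{switch} is a time $p\in[0,T)$ with $\alpha_{p+}\neq\alpha_p$. Since
$\alpha$ has one-sided limits, its switches cannot accumulate, so their number
$N(\alpha)$ is finite.

Let $\mathcal F\subset\R^d$ be a Borel set, the region where service is
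needed, and let $C_1,C_2\geq0$ and $c>0$. The running cost is
\[
h(x,z,a)=C_1a+C_2\one_{\mathcal F}(x)\bigl(1-a+a\one_{\{z<\tau\}}\bigr).
\]
Because $\alpha_s=0$ forces $\zeta_s=0<\tau$, along any system we have
\begin{equation}\label{eq:h}
h(X_s,\zeta_s,\alpha_s)
=C_1\alpha_s+C_2\one_{\mathcal F}(X_s)\one_{\{\zeta_s<\tau\}}.
\end{equation}
The cost and the value, written $J(0,x_0,z_0;\Xi)$ and $V(0,x_0,z_0)$ in
\cite{btw}, are
\[
J(\Xi)=\E\left[\int_0^Th(X_s,\zeta_s,\alpha_s)\,ds+cN(\alpha)\right],
\qquad
V=\inf_{\Xi\text{ admissible}}J(\Xi).
\]
Keeping the plant Off on $(0,T]$ shows that $0\leq V\leq c+C_2T$.

\section{Discrete Dynamic Programming}\label{sec:dp}

\subsection{The idealized recursion}

Let $D=\{0=t_0<\dots<t_K=T\}$ be a grid with steps $\Delta t_k=t_{k+1}-t_k$
and mesh $\delta=|D|=\max_k\Delta t_k$. We use the standard functional
representation of solutions of a Lipschitz equation \cite{kallenberg}: for
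each $k<K$ there is a Borel map
\[
\Phi_k:\R^d\times C([t_k,t_{k+1}];\R^r)\to C([t_k,t_{k+1}];\R^d)
\]
that solves the state equation on $[t_k,t_{k+1}]$, in the sense that every
adapted solution satisfies
\begin{equation}\label{eq:flow}
X|_{[t_k,t_{k+1}]}
=\Phi_k\bigl(X_{t_k},(W_s-W_{t_k})_{s\in[t_k,t_{k+1}]}\bigr)
\quad\text{a.s.}
\end{equation}

Given a state path $y$ and a clock value $z$ at time $t_k$, the cost of
holding the action $a\in\{0,1\}$ for one step is
\[
\ell_k(y,z,a)=\int_{t_k}^{t_{k+1}}h\bigl(y_s,a(z+s-t_k),a\bigr)\,ds
+c\,\bigl|a-\one_{\{z>0\}}\bigr|.
\]
Write $Y^x=\Phi_k(x,B)$, where $B$ is a Brownian motion started from zero at
time $t_k$. The recursion of \cite{btw} is $v_K=0$ and
\begin{align*}
Q_k(x,z,a)&=\E\Bigl[\ell_k(Y^x,z,a)
+v_{k+1}\bigl(Y^x_{t_{k+1}},a(z+\Delta t_k)\bigr)\Bigr],\\
v_k(x,z)&=\min\{Q_k(x,z,0),Q_k(x,z,1)\}.
\end{align*}
By Fubini's theorem and backward induction, these functions are bounded and
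Borel.

A \emph{grid system} is an admissible system whose control equals a
$\mathcal G_{t_k}$-measurable variable $a_k$ on each $(t_k,t_{k+1}]$. A
\emph{feedback system} $\Xi^{D,f}$ is a grid system obtained by setting
successively $a_k=\pi_k(X_{t_k},\zeta_{t_k})$, where $\pi_k(x,z)$ is any Borel
minimizer of $Q_k(x,z,\cdot)$. One such minimizer is the indicator of
$\{Q_k(\cdot,\cdot,1)<Q_k(\cdot,\cdot,0)\}$.

\subsection{Optimality among grid systems}

\begin{proposition}\label{prop:grid}
Every grid system satisfies $J(\Xi)\geq v_0(x_0,z_0)$, with equality for
every feedback system.
\end{proposition}

\begin{proof}
Put $S_k=(X_{t_k},\zeta_{t_k})$ and $L_k=\ell_k(X,\zeta_{t_k},a_k)$. We have
$\alpha_{t_k}=\one_{\{\zeta_{t_k}>0\}}$, and $\zeta_s=a_k(\zeta_{t_k}+s-t_k)$
on $(t_k,t_{k+1}]$. Hence $J(\Xi)=\sum_k\E L_k$. The Brownian increments
after $t_k$ are independent of $(S_k,a_k)$, so \eqref{eq:flow} gives
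\[
\E L_k+\E\,v_{k+1}(S_{k+1})=\E\,Q_k(S_k,a_k).
\]
Subtract $\E\,v_k(S_k)$ and sum over $k$ to obtain
\[
J(\Xi)-v_0(x_0,z_0)=\sum_{k=0}^{K-1}\E\bigl[Q_k(S_k,a_k)-v_k(S_k)\bigr].
\]
Each term is nonnegative, and each vanishes for a feedback system.
\end{proof}

\section{Convergence of the Discrete Scheme}\label{sec:conv}

For an admissible system $\Xi$, define the sampled control
\[
\hat\alpha_0=\alpha_0,
\qquad
\hat\alpha_s=\alpha_{t_k}\quad\text{for }s\in(t_k,t_{k+1}],
\]
and let $\hat\zeta$ be its clock. Then $\hat\Xi=(W,X,\hat\alpha,\hat\zeta)$ is
a grid system on the same filtered space. Denote its excess running cost by
\[
e_s=h(X_s,\hat\zeta_s,\hat\alpha_s)-h(X_s,\zeta_s,\alpha_s),
\]
and put $\bar C=\max(C_1,C_2)$.

\begin{proposition}\label{prop:path}
On every sample path,
\[
N(\hat\alpha)\leq N(\alpha)
\qquad\text{and}\qquad
\int_0^Te_s\,ds\leq\bar C\,\delta\,N(\alpha).
\]
\end{proposition}

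\begin{proof}
If $\hat\alpha$ switches at $t_k$, then $k\geq1$ and $\alpha$ has a switch in
$[t_{k-1},t_k)$. This proves the first inequality.

Up to the first switch of $\alpha$, or up to $T$ if there is none, the two
controls agree and $e_s=0$. The remaining time consists of $N(\alpha)$
intervals $(p,q]$, where $p$ is a switch and $q$ is the next switch or $T$. On
such an interval $\alpha$ is constant, and therefore
\begin{equation}\label{eq:agree}
\hat\alpha_s=\alpha_s\qquad\text{for }p+\delta<s\leq q.
\end{equation}
We bound $e_s$ on $(p,q]$ by comparing the two terms of \eqref{eq:h}.

\emph{Case $\alpha=0$ on $(p,q]$.} Here $\zeta_s=0$, so the second term is
already maximal for $\alpha$. By \eqref{eq:agree},
\[
e_s\leq C_1\hat\alpha_s\leq C_1\one_{(p,\,p+\delta]}(s).
\]

\emph{Case $\alpha=1$ on $(p,q]$.} Here the first term is already maximal for
$\alpha$. Moreover $\zeta_s=s-p$, while $\hat\zeta_s\geq s-p-\delta$ by
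\eqref{eq:agree}. Thus
\[
e_s\leq C_2\one_{\{\hat\zeta_s<\tau\leq\zeta_s\}}
\leq C_2\one_{[p+\tau,\,p+\tau+\delta)}(s).
\]

In both cases $\int_p^qe_s\,ds\leq\bar C\delta$. Summing over the intervals
gives the second inequality.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, in particular
$C_1,C_2\geq0$ and $c>0$, every feedback system on every grid $D$ satisfies
\begin{equation}\label{eq:main}
V\leq J(\Xi^{D,f})\leq\Bigl(1+\frac{\max(C_1,C_2)}{c}\,|D|\Bigr)V.
\end{equation}
Consequently $J(\Xi^{D^m,f})\to V$ for any sequence of grids with
$|D^m|\to0$, uniformly in the initial state $(x_0,z_0)$.
\end{theorem}

\begin{proof}
Let $\Xi$ be admissible. Since $h\geq0$, we have $c\,\E N(\alpha)\leq J(\Xi)$.
Propositions~\ref{prop:grid} and~\ref{prop:path} therefore give
\[
J(\Xi^{D,f})\leq J(\hat\Xi)
\leq J(\Xi)+\bar C\delta\,\E N(\alpha)
\leq\Bigl(1+\frac{\bar C\delta}{c}\Bigr)J(\Xi).
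\]
The infimum over $\Xi$ yields the upper bound. The lower bound holds because
$\Xi^{D,f}$ is admissible. Uniform convergence follows from $V\leq c+C_2T$.
\end{proof}

\section{An Example}\label{sec:ex}

The order in \eqref{eq:main} is attained within the hypotheses of \cite{btw}.
Take $d=1$, $b=1$, $\sigma=0$ and $x_0=z_0=0$, so that $X_s=s$, and let
\[
T=3,\qquad\tau=1,\qquad\mathcal F=(2,\infty),\qquad C_1=c=1,\qquad C_2=4.
\]
For a control path, let $\lambda\in[0,1]$ be the Lebesgue measure of
$\{s\in(2,3]:\zeta_s\geq1\}$. The cost of the path is
\[
N(\alpha)+\int_0^3\alpha_s\,ds+4(1-\lambda).
\]
If $\lambda=0$, this is at least $4$. If $\lambda>0$, a full warm-up has taken
place, so $\int_0^3\alpha_s\,ds\geq1+\lambda$ and the cost is at least
$N(\alpha)+2$. A path with cost below $4$ thus has exactly one switch, at a
time $p<2$. The cost of a path with one such switch is
\[
4-p+4(p-1)^+\geq3+|p-1|,
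\]
with equality at $p=1$. Hence $V=3$.

Let $D$ be the uniform grid with $K$ steps, where $K$ is not divisible by
$3$. Every node is at distance at least $1/K=|D|/3$ from $1$. Every grid
control path therefore costs at least $\min(4,3+1/K)=3+|D|/3$. Together with
Theorem~\ref{thm:main}, this gives
\[
\tfrac13|D|\leq J(\Xi^{D,f})-V\leq12\,|D|.
\]

\section{Conclusion}

Sampling a control on a grid creates no additional switches. For nonnegative
cost rates, it raises the running cost by at most $\max(C_1,C_2)|D|$ per
switch. With a positive switching penalty, this observation and the
telescoping identity prove the convergence theorem of \cite{btw}, together
with an error bound of optimal order for any Borel service region.

\appendix

\section{Cost Rates of Arbitrary Sign}\label{app:signs}

We show that $J(\Xi^{D,f})\to V$ as $|D|\to0$ for each fixed initial state,
assuming only $C_1,C_2\in\R$ and $c\geq0$. Proposition~\ref{prop:grid}, the
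bound $N(\hat\alpha)\leq N(\alpha)$ and \eqref{eq:agree} use no sign
condition.

Fix an admissible system and a sample path, and let $\delta$ be smaller than
every gap between consecutive switches. As before, $e_s=0$ up to the first
switch, and on an Off interval $(p,q]$ we have $e_s=0$ for $s>p+\delta$. For
an On interval $(p,q]$, choose $k$ with $t_k\leq p<t_{k+1}$. There is no
switch in $[t_k,p)$, so $\hat\alpha_{t_{k+1}}=\alpha_{t_k}=\alpha_p=0$.
Together with \eqref{eq:agree}, this gives
\[
s-p-\delta\leq\hat\zeta_s\leq s-p=\zeta_s
\qquad\text{for }p+\delta<s\leq q.
\]
Hence $e_s=0$ on $(p,q]$ outside $(p,p+\delta]\cup[p+\tau,p+\tau+\delta)$.

Thus $e$ vanishes outside a set of measure at most $2\delta N(\alpha)$, and
$\int_0^Te_s\,ds\to0$ on every path. Since $|e_s|\leq|C_1|+|C_2|$, bounded
convergence yields
\[
\limsup_{|D|\to0}J(\Xi^{D,f})\leq\limsup_{|D|\to0}J(\hat\Xi)\leq J(\Xi).
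\]
Taking the infimum over $\Xi$ and using $J(\Xi^{D,f})\geq V$ completes the
proof. \qed

\end{document}
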